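# A lag barrier for stable delay equation models of attractors

Claude

*Autonomous unpublished manuscript*

## Abstract

By Takens' theorem, the observed motion on a compact invariant manifold generically solves a differential equation with delays $\tau,2\tau,\dots,K\tau$. We ask whether this equation can be chosen so that the reconstructed attractor is stable. Suppose that $n$ quantities are observed, and that the attractor contains an orbit of period $P$ whose unstable directions are observable. Suppose also that this orbit has more than $n$ unstable multipliers, or exactly $n$ with negative product. We prove that every exact $C^1$ model has at least $\kappa\tau/P$ unstable multipliers along this orbit, where $\kappa>0$ depends only on $n$ and the true unstable multipliers. Hence no such model is stable once the lag is long, whatever the number of delays and the size of the weights. For a scalar observation and an equilibrium with two distinct observable unstable eigenvalues, the number of unstable directions grows exponentially in $\tau$. The main proof rests on a theorem about zeros of gap series that needs no growth assumption.

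# 1 Introduction

## 1.1 Motivation

Schlaginhaufen [1] models partially observed systems by neural delay differential equations (NDDEs) with commensurate delays,

$$\dot y(t)=f\big(y(t),y(t-\tau),\dots,y(t-K\tau)\big),\qquad y(t)\in\mathbb R^n. \tag{1.1}$$

The architecture is meant as a continuous-time counterpart of augmenting the state with past observations. Section 4.4.3 of [1] justifies it by delay embeddings: if the delay coordinates determine the hidden state, then they also determine $\dot y(t)$. As remarked there and in [2], this argument says almost nothing about the choice of the lag $\tau$.

The argument makes the reconstructed attractor invariant. A model that is started from a noisy history needs more, namely that nearby solutions stay nearby. The data fix $f$ only on a low-dimensional set, and $K$ can be increased at will. It is therefore natural to ask the following.

> At a given lag $\tau$, can the freedom in $K$ and $f$ always be used to make the reconstructed attractor stable?

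In discrete time the answer is yes for compact manifolds, by a short argument. We show that for (1.1) the answer is no.

## 1.2 Prior work

The embedding theorems are due to Takens [3] and to Sauer, Yorke and Casdagli [4]. The lag is known to affect noise amplification and geometric distortion [5, 6]. These effects concern the conditioning of a reconstruction and do not exclude a stable model. Spurious Lyapunov exponents and transverse stability of finite-dimensional reconstructions are studied in [7, 8, 9].

The closest results are those on periodic orbits with a large delay [10, 11]. There the coefficients of the linearization stay fixed while the delay grows, and the Floquet exponents that remain uniformly unstable converge to those of the instantaneous part. This does not apply to learned models, whose coefficients change with the lag and may be arbitrarily large and numerous. We obtain a statement that is uniform in both respects.

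Characteristic matrices for rationally related period and delays are standard [12, 13]. Value distribution theory has been used in simultaneous stabilization [14, 15], and values of gap series are a classical topic [16, 17]. Lemma 4.3 adapts the potential-theoretic approach to Picard's theorem of Eremenko and Sodin [18] and of Lewis [19].

## 1.3 Contribution

Theorem 2.2 determines which lists of unstable multipliers a linear periodic equation with commensurate delays can carry at long lags without acquiring many more. Theorem 2.3 deduces that an attractor with an observable orbit of the excluded type has no stable exact $C^1$ model at long lags. Theorem 2.4 gives stronger bounds at equilibria for scalar observations.

Section 3 shows that the Floquet determinant is a power series with long gaps. Section 4, the core of the paper, locates the zeros of such series by a descent along the continued fraction of $P/\tau$. Section 5 proves the main results. For comparison, Section 6 constructs stable models in discrete time and at short lags.

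# 2 Exact and stable models

This section fixes the setting and states the results. Eigenvalues and zeros are always counted with algebraic multiplicity.

## 2.1 Basics

Let $\varphi_t$ be the flow of a complete $C^1$ vector field $g$ on a manifold $\mathcal M$, and let $h:\mathcal M\to\mathbb R^n$ be a $C^1$ observation map. Let $\mathcal A\subset\mathcal M$ be compact, invariant and Lyapunov stable. Thus $\mathcal A$ may be an attractor, or all of $\mathcal M$ if $\mathcal M$ is compact. The history map is

$$\iota:\mathcal M\to C([-K\tau,0],\mathbb R^n),\qquad \iota(x)(\theta)=h(\varphi_\theta x).$$

**Definition 2.1.** Equation (1.1), with $K\ge1$ and $f\in C^1$, is an *exact model* if $t\mapsto h(\varphi_tx)$ solves it for every $x\in\mathcal A$. An exact model is *stable* if the set $\iota(\mathcal A)$ is Lyapunov stable for (1.1) in the supremum norm.

This covers networks of any size with a smooth activation, such as the swish networks of [1].

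Let $x_0\in\mathcal A$ satisfy $\varphi_Px_0=x_0$ with $P>0$. Equilibria are allowed, with any $P$. The *unstable multipliers* of $x_0$ are the eigenvalues $\Lambda_1,\dots,\Lambda_d$ of $D\varphi_P(x_0)$ of modulus greater than one. Let $E^u$ be their real spectral subspace, and put

$$v_\xi(t)=D(h\circ\varphi_t)(x_0)\,\xi .$$

We call $x_0$ *observable* if $v_\xi\not\equiv0$ for all $\xi\in E^u\setminus\{0\}$. This holds whenever some delay coordinate map is an immersion at $x_0$.

Linearizing an exact model along $h(\varphi_tx_0)$ gives an equation

$$\dot v(t)=\sum_{k=0}^KA_k(t)\,v(t-k\tau) \tag{2.1}$$

with continuous, real, $P$-periodic $n\times n$ coefficients. Its *multipliers* are the nonzero eigenvalues of the time-$P$ solution operator, some power of which is compact [12]. We write $N$ for the number of multipliers of modulus greater than one.

## 2.2 Main results

A conjugation-symmetric list $\Lambda_1,\dots,\Lambda_d$ of numbers of modulus greater than one is called *obstructing* if

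$$d>n,\qquad\text{or}\qquad d=n\ \text{ and }\ \Lambda_1\cdots\Lambda_n<0 .$$

For a scalar observation, this means two or more unstable multipliers, or a single negative one.

**Theorem 2.2.** *For every obstructing list there is $\kappa>0$, depending only on $n$ and the list, with the following property. If the multipliers of (2.1) include the list, then*

$$N\ge\kappa\,\tau/P .$$

The condition on the list cannot be weakened. Any other list is the unstable spectrum of a real $n\times n$ matrix with positive determinant. Such a matrix is the monodromy matrix of a periodic ordinary differential equation, which has the form (2.1) for every $\tau$ and has $N=d$.

**Theorem 2.3.** *Suppose that $\mathcal A$ contains an observable point of period $P$ whose unstable multipliers form an obstructing list. Then every exact model has at least $\kappa\tau/P$ unstable multipliers along this orbit. There is no stable exact model if*

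$$\tau>P\,\dim_H(\mathcal A)/\kappa ,$$

*where $\dim_H$ denotes Hausdorff dimension.*

The threshold is independent of $K$ and $f$, and it is the same for all $h$ that make the point observable.

**Theorem 2.4.** *Let $n=1$, and let $x_0\in\mathcal A$ be an observable equilibrium.*

*(i) Suppose that $Dg(x_0)$ has eigenvalues $\lambda_1\ne\lambda_2$ with $\operatorname{Re}\lambda_1\ge\operatorname{Re}\lambda_2\ge(\log4)/\tau$. Then every exact model has at least*

$$c\,\tau\,|\lambda_1-\lambda_2|\,e^{\tau\operatorname{Re}\lambda_2}$$

*characteristic roots with positive real part at this equilibrium, where $c>0$ is an absolute constant.*

*(ii) Suppose that $x_0$ is hyperbolic, with unstable eigenvalues $\lambda_1,\dots,\lambda_d$ and $d\ge2$. If there is a stable exact model for which $\iota$ is injective on $\mathcal A$, then*

$$\tau\min_i\operatorname{Re}\lambda_i\le\frac{\pi^2}{\log(3+2\sqrt2)}<5.6 .$$

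# 3 The Floquet determinant

In this section we show that commensurate delays force gaps in the characteristic function of (2.1). For $\alpha>0$ let

$$S_\alpha=\{m\in\mathbb N_0:\ (m-n)\alpha\le k\le m\alpha\ \text{ for some }k\in\mathbb Z\}.$$

For small $\alpha$, this set consists of blocks of at most $n+1$ integers, spaced about $1/\alpha$ apart. A power series *has exponents in* $S_\alpha$ if all its other coefficients vanish.

We use the following description of multiplicities. Let $\Theta v=v(\cdot-P)$. The multiplicity of $1/\zeta_0$ as a multiplier equals, for large $L$, the dimension of

$$\{v:\mathbb R\to\mathbb C^n\ \text{ solving (2.1)}\ :\ (\Theta-\zeta_0)^Lv=0\}. \tag{3.1}$$

Indeed, the solution operator is invertible on the generalized eigenspace, so each history in that space extends to exactly one such solution.

**Proposition 3.1.** *Let $\alpha=P/\tau$ be rational, with $\tau>nP$. There is an entire function $D$ with exponents in $S_\alpha$ whose zeros are the reciprocals of the multipliers of (2.1), with the same multiplicities. Its Taylor polynomial of degree $n$ is $\det(I-\zeta Y)$, where $Y$ is the monodromy matrix of $\dot v=A_0(t)v$.*

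**Proof.** Write $\alpha=q/p$ in lowest terms and put $\ell=P/q=\tau/p$. On $(\mathbb C^n)^{\mathbb Z/q\mathbb Z}$ define

$$(JV)_j=V_{j-1},\qquad(\mathbf A_k(t)V)_j=A_k(t+j\ell)V_j .$$

Let $X(z)$ be the transition matrix over $[0,\ell]$ of

$$\dot V=\sum_{k=0}^Kz^k\mathbf A_k(t)J^{kp}V. \tag{3.2}$$

It is entire in $z$. Put $\Phi(w)=I-wJX(w^p)$.

*Exponents.* If $\omega^q=1$, conjugation by $\operatorname{diag}(\omega^j)$ replaces $J$ by $\omega J$ and fixes $\mathbf A_k$. It therefore carries $\Phi(w)$ to $\Phi(\omega w)$. Hence $\det\Phi(w)=D(w^q)$ for an entire $D$ with $D(0)=1$.

Since $\Phi$ has size $nq$, we also have $\det\Phi(w)=\sum_{i=0}^{nq}w^ic_i(w^p)$ with entire $c_i$. So every exponent $m$ of $D$ satisfies $mq=i+kp$ with $0\le i\le nq$, which gives $m\in S_\alpha$. As $p>nq$, the terms of degree at most $nq$ in $w$ are those of

$$\det(I-wJX(0))=\det(I-w^qY).$$

*Multiplicities.* Fix $\zeta_0=w_0^q\neq0$ and work over the algebra $\mathcal R=\mathbb C[w]/(w-w_0)^L$, in which $w$ is invertible. Let $v$ be an $\mathcal R^n$-valued solution of (2.1) on $\mathbb R$ with $\Theta v=w^qv$. Then

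$$V_j(t)=w^jv(t+j\ell)$$

is $q$-periodic in $j$, solves (3.2) with $z=w^p$, and satisfies $V(0)=wJV(\ell)$. The construction is reversible, so these solutions correspond to the kernel of $\Phi$ on $\mathcal R^{nq}$. By the local Smith form, the complex dimension of this kernel for large $L$ is the order of $\det\Phi$ at $w_0$. This is the order of $D$ at $\zeta_0$.

Now expand $v=\sum_{i<L}v_i\,(w^q-\zeta_0)^i$. The condition $\Theta v=w^qv$ reads $(\Theta-\zeta_0)v_i=v_{i-1}$, with $v_{-1}=0$. Thus $v\mapsto v_{L-1}$ is an isomorphism onto (3.1). □

# 4 Zeros of gap series

This section shows that a series with exponents in $S_\alpha$ either has many zeros, or has its interior zeros accounted for by its first block of terms. For a closed disc $Q$, let $Q_s$ be the concentric closed disc whose radius is larger by $s$.

**Theorem 4.1.** *For $n\ge1$ and $0<\sigma\le1/20$ there is $\kappa>0$ with the following property. Let $\alpha>0$ be rational. Let $D$ be holomorphic in the unit disc, with $D(0)\ne0$, exponents in $S_\alpha$, and at most $\kappa/\alpha$ zeros. Let $T$ be its Taylor polynomial of degree $n$. Then, for every closed disc $Q\subset\{|\zeta|\le1-5\sigma\}$, the polynomial $T$ has at least as many zeros in $Q_{2\sigma}$ as $D$ has in $Q$.*

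The order $1/\alpha$ is optimal, as $D(\zeta)=1-(2\zeta)^{\lceil1/\alpha\rceil}$ shows.

If $D$ were of moderate size, the theorem would follow from Rouché's theorem. The hypotheses imply no such bound: for $\alpha=q/p$ we may multiply $D$ by $\exp(a\zeta^p)$ with any $a$. We will remove factors of this kind, one convergent of $\alpha$ at a time.

Throughout, a *factorization* $D=Be^G$ in $|\zeta|<R$ consists of a function $G$ holomorphic there and a monic polynomial $B$ with all its zeros in the unit disc. All radii $R$ lie in $(1/2,1]$.

## 4.1 Three lemmas

The first lemma says that the gaps keep $D$ from being very small along most of a rotation orbit.

**Lemma 4.2.** *Let $0<\eta<1$, and let $\nu$ be sufficiently large in terms of $n$ and $\eta$. Let $0<\beta\le1/\nu$, and let $p\ge\nu$ be an integer. Suppose that $D$ has exponents in $S_\beta$, and that a point $\zeta$ in its open disc of convergence satisfies $|D(\zeta e^{2\pi ik\beta})|\le|D(\zeta)|$ for all $k\in\mathbb Z$. Then*

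$$|D(\zeta e^{2\pi ik\beta})|<e^{-\eta p}|D(\zeta)|$$

*holds for at most $\eta p$ of the integers $0\le k<p$.*

**Proof.** We may assume $D(\zeta)=1$. Each exponent $m$ has $m\beta\equiv\theta_m\pmod1$ with $\theta_m\in[0,n\beta]$. With $c_m$ the coefficients of $D$, put

$$F(x)=\sum_mc_m\zeta^me^{2\pi i\theta_mx}.$$

Then $F(k)=D(\zeta e^{2\pi ik\beta})$ for $k\in\mathbb Z$. Bernstein's inequality gives $\|F^{(l)}\|\le(2\pi n\beta)^l\|F\|$ in the supremum norm on $\mathbb R$. In particular $\|F\|\le1+\pi n\beta\|F\|$, so $\|F\|\le2$.

Choose $\gamma\in(0,\eta)$ with $\gamma\log(2e/\gamma)\le\eta/2$, and put $l=\lceil\gamma p\rceil$. Suppose that $|F|<e^{-\eta p}$ at $l$ integers in $[0,p)$. Interpolate $F$ at these nodes and evaluate at $0$. The $i$-th Lagrange polynomial has modulus at most $p^{l-1}/((i-1)!\,(l-i)!)$ there. With the usual remainder bound we get

$$1\le e^{-\eta p}\frac{(2p)^{l-1}}{(l-1)!}+\frac{2(2\pi n\beta p)^l}{l!}\le e^{-\eta p/2}+2\Big(\frac{2\pi en}{\gamma\nu}\Big)^l .$$

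This is false for large $\nu$. Hence there are at most $l-1<\eta p$ such integers. □

The second lemma turns this information into a bound on $G$.

**Lemma 4.3.** *Let $\varepsilon_0=1/2000$. There is an absolute constant $C_0$ with the following property. Let $D=Be^G$ in $|\zeta|<R$. Let $\Gamma$ be a closed subgroup of the unit circle, with Haar probability measure $d\omega$, such that $\int_\Gamma G(\omega\zeta)\,d\omega$ is constant. Put*

$$U(\zeta)=\max_{\omega\in\Gamma}\log|D(\omega\zeta)| .$$

*Let $b>0$ with $b\ge\deg B$. Suppose that for every $\zeta$ the set of $\omega$ with $\log|D(\omega\zeta)|<U(\zeta)-b$ has measure at most $\varepsilon_0$. Then*

$$|G'(\zeta)|\le C_0\,b\,(R-|\zeta|)^{-4}.$$

**Proof.** After multiplying $D$ by a constant, the average of $G$ over $\Gamma$ is zero, and so $G(0)=0$. By passing to slightly smaller radii and then to the limit, we may assume that $G$ is holomorphic near $|\zeta|\le R$.

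The function $U$ is subharmonic. Let $\mu$ be its Riesz measure, normalized so that $\log|\zeta|$ has mass one. Call an open disc $\mathbb D(c,r)$ *admissible* if $|c|+8r\le R$, and put

$$M=\log2\cdot\sup\{\mu(\mathbb D(c,r)):\ \mathbb D(c,r)\text{ admissible}\}<\infty .$$

*Step 1: $M\le8b$.* Fix an admissible disc, and let $[\,\cdot\,]_s$ denote the mean over $|\zeta-c|=s$. A maximal $r/2$-separated subset of $\mathbb D(c,4r)$ has at most $17^2=289$ points. The discs of radius $r/2$ around these points are admissible and cover $\mathbb D(c,4r)$. Hence $\mu(\mathbb D(c,4r))\log2\le289M$.

By Fubini's theorem there is $\omega\in\Gamma$ such that $u=\log|D(\omega\,\cdot)|$ satisfies $U-u>b$ on at most a fraction $\varepsilon_0$ of the circle $|\zeta-c|=2r$. Put $W=[U-u]_{2r}<\infty$. On $\mathbb D(c,4r)$ take the Riesz decompositions

$$U=H-V,\qquad u=H_1-V_1,$$

where $H,H_1$ are the least harmonic majorants and $V,V_1\ge0$ are Green potentials. Since $U\ge u$, we have $H\ge H_1$.

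A Green function of $\mathbb D(c,4r)$ has mean at most $\log2$ on the circle of radius $2r$. Therefore $[V]_{2r}\le289M$ and $[V_1]_{2r}\le b$, and

$$(H-H_1)(c)=W+[V]_{2r}-[V_1]_{2r}\le W+289M .$$

Harnack's inequality gives $U-u\le3(W+289M)+V_1$ on that circle. We use this bound on the exceptional fraction and $U-u\le b$ elsewhere, and obtain

$$W\le2b+3\varepsilon_0(W+289M).$$

Thus $W\le3b+M/2$. By Jensen's formula and $U\ge u$,

$$\mu(\mathbb D(c,r))\log2\le[U]_{2r}-[U]_r\le W+[u]_{2r}-[u]_r\le W+b .$$

Taking the supremum gives $M\le4b+M/2$. Hence $M\le8b$ and $W\le7b$.

*Step 2: the bound on $G'$.* From now on all circles are centred at $0$, and $C$ denotes absolute constants. We have $[\log|D|]_s=[\log|B|]_s\le0$. So Step 1 for $\mathbb D(0,R/8)$ gives $[U]_{R/4}\le7b$.

Let $0<\delta\le R/4$ and $s=R-\delta$. The disc $|\zeta|\le s$ is covered by $C\delta^{-2}$ admissible discs. By Jensen's formula, $[U]_s\le Cb\delta^{-2}$.

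Since $s\ge3/8$, we have $[\log^-|B|]_s\le Cb$. Moreover,

$$U(\zeta)\ge\int_\Gamma\log|D(\omega\zeta)|\,d\omega=\int_\Gamma\log|B(\omega\zeta)|\,d\omega .$$

Hence $[U^-]_s\le Cb$, and so $[U^+]_s\le Cb\delta^{-2}$. Finally, $\operatorname{Re}G\le U^++\log^-|B|$ and $[\operatorname{Re}G]_s=0$. Therefore $[\,|\operatorname{Re}G|\,]_s\le Cb\delta^{-2}$. The Schwarz integral formula yields

$$|G'(\zeta)|\le Cb\,\delta^{-2}(s-|\zeta|)^{-2},$$

and we take $\delta=(R-|\zeta|)/4$. □

The third lemma allows us to discard terms of high degree.

**Lemma 4.4.** *Let $D=Be^G$ in $|\zeta|<R$, with $\deg B\le Z$ and $|G'|\le A$. Let $0<\delta<R/4$, and let $L$ be an integer with*

$$2A+(Z+1)\log(8/\delta)<\delta L. \tag{4.1}$$

*Let $\tilde D$ be the sum of the terms of $D$ of degree less than $L$. Then $\tilde D$ has at most $Z$ zeros in $|\zeta|<R-2\delta$. For every closed disc $Q\subset\{|\zeta|\le R-2\delta\}$, it has at least as many zeros in $Q_\delta$ as $D$ has in $Q$.*

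**Proof.** Normalize $G(0)=0$, so that $|G|\le A$. Cauchy's estimates give

$$|D-\tilde D|\le2^Ze^{A-\delta L}/\delta\qquad\text{for }|\zeta|\le R-\delta .$$

Let $Q$ have centre $c$ and radius $r$, and let $\zeta_i$ be the zeros of $B$. Apply Chebyshev's lower bound for monic polynomials to $\prod_i(x-|\zeta_i-c|)$ on $[r,r+\delta]$. It gives $r'\in(r,r+\delta]$ such that $|D|\ge e^{-A}(\delta/4)^Z$ on $|\zeta-c|=r'$.

By (4.1) and Rouché's theorem, $D$ and $\tilde D$ have equally many zeros inside this circle. This proves the second assertion. The first follows by taking $Q=\{|\zeta|\le R-2\delta\}$. □

## 4.2 Descent along the continued fraction

**Proof of Theorem 4.1.** Put $C_1=3C_0$. Fix $\eta>0$ so small that

$$2\eta\le\varepsilon_0,\qquad C_1\eta\le1,\qquad 2C_1\eta\sigma^{-4}+\eta^2\log(8/\sigma)\le\sigma/2. \tag{4.2}$$

Let $Z$ be the number of zeros of $D$, and let $\nu=\lfloor1/\alpha\rfloor$. There is nothing to prove if $Z=0$. Otherwise $1\le Z\le\kappa/\alpha$. By choosing $\kappa$ small we may thus assume that $Z\le\eta^2\nu$, and that $\nu$ is as large as we wish in terms of $n$ and $\sigma$.

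Let $\beta_j=q_j/p_j$, $1\le j\le j_*$, be the nonzero convergents of $\alpha$, so that $\beta_1=1/\nu$ and $\beta_{j_*}=\alpha$. The denominators increase, and

$$\beta_j\le\frac1\nu,\qquad p_{j+2}\ge2p_j,\qquad|\beta_i-\beta_j|\le\frac1{p_jp_{j+1}}\quad(i>j). \tag{4.3}$$

Put $\delta_j=p_j^{-1/40}$, $s_{j_*}=0$, $s_j=s_{j+1}+4\delta_j$ and $R_j=1-s_j$. By (4.3), $s_1\le\sigma$ for large $\nu$, regardless of $j_*$.

**Claim.** For each $j$ there is $D_j=B_je^{G_j}$ in $|\zeta|<R_j$ such that:

- (a) $D_j$ has exponents in $S_{\beta_i}$ for some $i\ge j$, its Taylor polynomial of degree $n$ is $T$, and $\deg B_j\le Z$;
- (b) $D_j$ has at least as many zeros in $Q_{s_j}$ as $D$ has in $Q$;
- (c) $|G_j'(\zeta)|\le C_1\eta p_j(R_j-|\zeta|)^{-4}$.

*Step 1: normalization.* Suppose that $Be^G$ satisfies (a) and (b) with $i=j$. Let $\Gamma$ be the group of $p_j$-th roots of unity. Subtract from $G$ the function $\int_\Gamma G(\omega\zeta)\,d\omega-G(0)$, which is a power series in $\zeta^{p_j}$ without constant term. This preserves (a) and (b), since $S_{\beta_j}+p_j\subset S_{\beta_j}$ and $p_j>n$.

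Apply Lemma 4.2 to the new function, at a point of largest modulus on each $\Gamma$-orbit. This verifies the hypothesis of Lemma 4.3 with $b=\eta p_j$, and (c) follows. In particular, the claim holds for $j=j_*$.

*Step 2: improving the bound.* Suppose that the claim holds for $j+1$. Write $p=p_j$, $p'=p_{j+1}$ and $\delta=\delta_j$. Write $D_{j+1}=Be^G$, with exponents in $S_\beta$, where $\beta=\beta_i$ and $i>j$. By (c),

$$|G'|\le A_0:=p'p^{0.1}\qquad\text{for }|\zeta|<R_{j+1}-\delta .$$

Take a circle about $0$ in this disc, and let $\zeta^*$ maximize $|D_{j+1}|$ on it. Divide the circle into $p$ equal arcs with midpoints $\zeta^*e^{2\pi ik\beta_j}$, $0\le k<p$. By (4.3), the point $\zeta_k=\zeta^*e^{2\pi ik\beta}$ lies within $10/p$ of every point of the $k$-th arc. By Lemma 4.2, all but $\eta p$ indices satisfy

$$\log|D_{j+1}(\zeta_k)|\ge\log|D_{j+1}(\zeta^*)|-\eta p .$$

On the circle, the maximum of $\log|B|$ exceeds its mean by at most $Z\log2\le\eta^2p$, as one sees factor by factor. By Markov's inequality, $\log|B|$ is within $\eta p$ of its maximum outside a fraction $\eta$ of the circle. Hence, outside a fraction $2\eta\le\varepsilon_0$,

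$$\log|D_{j+1}(\zeta)|\ge\log|D_{j+1}(\zeta^*)|-2\eta p-10A_0/p .$$

Lemma 4.3, with $\Gamma$ the whole unit circle, now gives

$$|G'(\zeta)|\le C_0\big(2\eta p+10p'p^{-0.9}\big)(R_{j+1}-\delta-|\zeta|)^{-4}. \tag{4.4}$$

If $p'\le p^{1.5}$, then $10p'p^{-0.9}\le\eta p$ for large $\nu$. In this case the restriction of $D_{j+1}$ serves as $D_j$.

*Step 3: truncation.* Suppose instead that $p'>p^{1.5}$. For large $\nu$, (4.4) gives $|G'|\le p'p^{-0.3}$ in $|\zeta|<R_{j+1}-2\delta$. Apply Lemma 4.4 in this disc, with $L=p'$ and the disc $Q_{s_{j+1}}$. Condition (4.1) holds because

$$2p'p^{-0.3}+(p+1)\log(8p)<p'p^{-1/40}.$$

The truncated series has at most $Z$ zeros in $|\zeta|<R_j$, satisfies (b), and still has Taylor polynomial $T$.

Each of its exponents satisfies $m<p'$ and $(m-n)\beta\le k\le m\beta$ for an integer $k$. As also $|m-n|<p'$, (4.3) gives

$$(m-n)q_j-1<kp<mq_j+1 .$$

All these quantities are integers, so $(m-n)\beta_j\le k\le m\beta_j$. Thus the truncated series satisfies (a) with $i=j$, and Step 1 produces $D_j$. This proves the claim.

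*Step 4: conclusion.* If $\beta\le1/\nu$, then $S_\beta$ contains no $m$ with $n<m<\nu$. Hence the terms of $D_1$ of degree less than $\nu$ sum to $T$. By (c), $|G_1'|\le C_1\eta\nu\sigma^{-4}$ in $|\zeta|<1-2\sigma$.

Apply Lemma 4.4 with $R=1-2\sigma$, $\delta=\sigma$, $L=\nu$ and the disc $Q_{s_1}$. Condition (4.1) follows from (4.2) for large $\nu$. Together with (b), this proves the theorem. □

# 5 Spurious instabilities

We now return to delay equations and prove the results of Section 2.

## 5.1 Linear periodic equations

**Proof of Theorem 2.2.** Choose $\rho<1$ such that the points $\zeta_i=1/(\rho\Lambda_i)$ lie in the unit disc. Choose $\sigma\le1/20$ so small that $|\zeta_i|\le1-6\sigma$, and that the closed discs of radius $3\sigma$ about distinct $\zeta_i$ are disjoint. If $d=n$, we also require that $\operatorname{Re}\prod_i\zeta_i'<0$ whenever all $|\zeta_i'-\zeta_i|\le3\sigma$. Take $\kappa\le1/n$ as in Theorem 4.1.

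Suppose that $N<\kappa\tau/P$. Since $N\ge1$, we have $\tau>nP$.

We first pass to a rational ratio. Keep the $A_k$ fixed and replace $\tau$ by a nearby $\tau'$. Use a common, larger history interval, which by (3.1) does not affect the multipliers. For a solution $v$ with history of norm at most one, the integrals

$$\int_0^tA_k(s)\big(v(s-k\tau')-v(s-k\tau)\big)\,ds,\qquad0\le t\le P,$$

tend to zero uniformly as $\tau'\to\tau$. To see this, move the shift onto the uniformly continuous function $A_k$. By Gronwall's inequality, the time-$P$ operators converge in norm, so their isolated eigenvalues converge with multiplicity.

We may therefore choose $\tau'>nP$ with $\alpha=P/\tau'$ rational and $N<\kappa/\alpha$, such that the function $D$ of Proposition 3.1 has two further properties. First, $D(\rho\zeta)$ has at most $N$ zeros in the unit disc. Second, it has at least as many zeros within $\sigma$ of $\zeta_i$ as there are occurrences of $\Lambda_i$ in the list.

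By Theorem 4.1, the polynomial $\det(I-\rho\zeta Y)$ has $d$ zeros $\zeta_i'$, counted with multiplicity, with $|\zeta_i'-\zeta_i|\le3\sigma$. This is impossible if $d>n$. If $d=n$, then

$$\prod_i\zeta_i'=\frac1{\rho^n\det Y}>0$$

by Liouville's formula, contrary to the choice of $\sigma$. □

## 5.2 Attractors

We use the unstable manifold theorem in the following form [20, Appendix I]. Consider a fixed point of a $C^1$ map on a Banach space, and suppose that some power of the derivative is compact. Then there is a $C^1$ disc through the fixed point, tangent to the spectral subspace of the eigenvalues of modulus greater than one, each of whose points has a backward orbit converging to the fixed point.

If the fixed point lies in a closed Lyapunov stable set, then so do this disc and these backward orbits. Indeed, each of their points is reached from arbitrarily close to the set, and so lies in every neighbourhood of it.

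**Proof of Theorem 2.3.** Apply these facts to $\varphi_P$ at $x_0$. Every $\xi\in E^u$ is then tangent to a $C^1$ curve in $\mathcal A$. Differentiating the integrated form of (1.1) along this curve shows that $v_\xi$ solves (2.1) on $\mathbb R$.

The map $\xi\mapsto v_\xi$ is injective, and $v_\xi(\cdot+P)=v_{D\varphi_P(x_0)\xi}$. By (3.1), the multipliers of (2.1) include $\Lambda_1,\dots,\Lambda_d$. Theorem 2.2 gives $N\ge\kappa\tau/P$.

Now suppose that the model is stable, and apply the same facts to its time-$P$ map at $\iota(x_0)$. It follows that $\iota(\mathcal A)$ contains a $C^1$ disc of dimension $N$. Since $\iota$ is locally Lipschitz,

$$\kappa\tau/P\le N\le\dim_H\iota(\mathcal A)\le\dim_H\mathcal A .\qquad\square$$

## 5.3 Equilibria

**Proof of Theorem 2.4.** At an equilibrium the $A_k$ are constants. Measure time in units of $\tau$, and put

$$a(z)=\tau\sum_kA_kz^k,\qquad\chi(s)=s-a(e^{-s}),\qquad F(z)=ze^{a(z)} .$$

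Then $N$ is the number of zeros of $\chi$ in $\operatorname{Re}s>0$. As in the previous proof, the functions $v_\xi$ solve (2.1). So these zeros include $s_i=\tau\lambda_i$ for all unstable eigenvalues $\lambda_i$, with multiplicity.

We have $F(e^{-s})=e^{-\chi(s)}$. Hence $s\mapsto e^{-s}$ maps the $N$ zeros bijectively, with multiplicity, onto the solutions of $F=1$ in the unit disc. The inverse map is $z\mapsto a(z)$. The only zero of $F$ is a simple zero at the origin.

(i) The points $z_i=e^{-s_i}$, $i=1,2$, are distinct solutions of $F=1$ in $|z|\le1/4$. If $|F|\neq1$ everywhere on $|z|=1/2$, Rouché's theorem would allow at most one such solution. So there is $s_0$ with $\operatorname{Re}s_0=\log2$ and $\chi(s_0)\in i\mathbb R$.

Consider the rectangle

$$\Pi=\{s:\ |\operatorname{Re}(s-s_0)|<\log2,\ |\operatorname{Im}(s-s_0)|<2\pi\}.$$

If $s\in\Pi$ and $\chi(s)=2\pi ij$ with $j\in\mathbb Z$, then $s-2\pi ij$ is one of the $N$ zeros. Each zero has at most two such translates in $\Pi$. So $\chi$ takes at most $2N$ values of $2\pi i\mathbb Z$ on $\Pi$.

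Consequently $\chi-\chi(s_0)$ omits two values $ib_1$ and $-ib_2$ with $0<b_1,b_2\le2\pi(2N+1)$. The function

$$\frac{\chi-\chi(s_0)+ib_2}{i(b_1+b_2)}$$

omits $0$ and $1$ on $\Pi$ and has modulus less than one at $s_0$. By Schottky's theorem, it is bounded by an absolute constant on the segment $s_0+i[-\pi,\pi]$.

It follows that $|a(z)-a(e^{-s_0})|\le CN$ on $|z|=1/2$, and hence that $|a'|\le C'N$ on $|z|\le1/4$. Therefore

$$\tau|\lambda_1-\lambda_2|=|a(z_1)-a(z_2)|\le2C'Ne^{-\tau\operatorname{Re}\lambda_2}.$$

(ii) The unstable disc of the model and its backward orbits lie in $\iota(\mathcal A)$. Since $\iota$ is a homeomorphism on $\mathcal A$ that conjugates the dynamics, the disc lies in the image of the $d$-dimensional unstable manifold of $x_0$. So $N=d$, and the solutions of $F=1$ in the unit disc are exactly the points $e^{-\tau\lambda_i}$.

We now use [15, Theorem 1.1]. If a holomorphic function in the unit disc has finite, nonzero and different numbers of zeros and $1$-points, then one of these points has modulus at least $\exp(-\pi^2/\log(3+2\sqrt2))$. Applied to $F$, this gives the assertion. □

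Among linear equations with two prescribed real roots $\lambda_1>\lambda_2>0$, the bound in (i) has the right order as $\tau\to\infty$. The choice $a(z)=a_0+a_1z$ with $a(z_i)=s_i$ has $|a_1|\sim\tau(\lambda_1-\lambda_2)e^{\tau\lambda_2}$. Its unstable roots satisfy $|\operatorname{Im}s|\le|a_1|$, and there are $O(|a_1|)$ of them. Further delays can thus lower the count by at most a constant factor.

# 6 Stable models

This section shows that, for compact manifolds, the barrier is absent in discrete time and at short lags. Both constructions use the familiar device of projecting onto the embedded manifold in a norm that discounts the past.

**Proposition 6.1.** *Let $\mathcal A=\mathcal M$ be compact without boundary, and let $g$ and $h$ be $C^2$.*

*(i) Suppose that $E(x)=(h(\varphi_{-k\tau}x))_{k=0}^K$ is an embedding. Then the observations satisfy a $C^1$ recursion $y(t+\tau)=f(y(t),\dots,y(t-K\tau))$ for which $E(\mathcal M)$ is locally exponentially stable.*

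*(ii) Suppose that the history map into $C([-r,0],\mathbb R^n)$ is an embedding. Then for all large $K$ there is an exact model with lag $r/K$ for which $\iota(\mathcal M)$ is locally exponentially stable.*

**Proof.** (i) Use the norm $\|\mathbf y\|^2=\sum_k4^{-k}|y_k|^2$. For $\mathbf y$ near $E(\mathcal M)$, let $\pi(\mathbf y)\in\mathcal M$ give the nearest point of $E(\mathcal M)$. Put $f=h\circ\varphi_\tau\circ\pi$, extended by a cutoff.

After one step, compare the new delay vector with $E(\varphi_\tau\pi(\mathbf y))$. The first entry of the difference is zero, and the other entries are old errors shifted by one place. So the distance to $E(\mathcal M)$ is at least halved.

(ii) Use the Hilbert norm $\|\psi\|_*^2=|\psi(0)|^2+\int_{-r}^0e^\theta|\psi(\theta)|^2\,d\theta$. The corresponding nearest-point map $\pi$, with values in $\mathcal M$, is $C^1$ near $\iota(\mathcal M)$. Let $I_K$ be piecewise linear interpolation on the grid of step $r/K$. Then $\pi I_K\iota\to\mathrm{id}$ in $C^1$, so for large $K$ we can define

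$$\pi_K=(\pi I_K\iota)^{-1}\circ\pi I_K .$$

This map depends only on the grid values, and $\pi_K\iota=\mathrm{id}$. With $\tilde h=Dh\cdot g+h$ and $y_t=y(t+\cdot)$, the equation

$$\dot y(t)=\tilde h(\pi_Ky_t)-y(t)$$

is therefore an exact model, after a cutoff. Near $\iota(\mathcal M)$, its right-hand side is Lipschitz in the supremum norm, uniformly in $K$.

Write the equation as $\dot y=\tilde h(\pi y_t)-y+u$, and let $V(t)$ be the squared $\|\cdot\|_*$-distance from $y_t$ to $\iota(\mathcal M)$. The difference $e$ between $y$ and the observed trajectory through $\pi y_t$ satisfies $\dot e=-e+u$ at time $t$. Differentiating $\|e_t\|_*^2$ gives, for the upper right derivative,

$$D^+V\le-V+2|u|\sqrt V\le-V/2+2|u|^2. \tag{6.1}$$

Fix $t_1>2r$ and $\vartheta>0$, and start at supremum distance $\varepsilon$ from some $\iota(x)$. By Gronwall's inequality, the deviation from the observed trajectory of $x$ and its derivative are $O(\varepsilon)$ on $[0,t_1]$, uniformly in $K$.

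The maps $\pi_K$ and $\pi$ agree on $\iota(\mathcal M)$. There the difference of their derivatives tends to zero, uniformly on bounded sets of histories with bounded Lipschitz constants. Hence $|u|\le\vartheta\varepsilon$ on $[r,t_1]$, if $K$ is large and then $\varepsilon$ is small.

By (6.1), $\sqrt{V(t_1-r)}\le C(e^{-t_1/4}+\vartheta)\varepsilon$, with $C$ independent of $t_1$ and $K$. The map $\psi\mapsto\tilde h(\pi\psi)-\psi(0)$ is Lipschitz for $\|\cdot\|_*$. So Gronwall's inequality on $[t_1-r,t_1]$ gives a bound of the same form for the supremum distance from $y_{t_1}$ to $\iota(\mathcal M)$. For suitable $t_1$ and $\vartheta$ this distance is at most $\varepsilon/2$, and we iterate. □

**Example 6.2.** Let $\varphi_t$ be the suspension, with roof one, of the torus automorphism

$$-\begin{pmatrix}2&1\\1&1\end{pmatrix}.$$

This is an Anosov flow on a compact three-manifold. It has an orbit of period one with unstable multiplier $-(3+\sqrt5)/2$.

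For irrational $\tau$, the map $\varphi_\tau$ has no periodic points. By Takens' theorem, seven delay coordinates of a generic scalar $h\in C^2$ give an embedding. So exact models with lag $\tau$ exist. By Proposition 6.1 there is also a stable discrete-time model with lag $\tau$, and a stable exact model with memory $6\tau$ on a finer grid. Yet for $\tau>3/\kappa$, no exact model (1.1) with lag $\tau$ is stable, for any $K$.

# 7 Summary and future work

## 7.1 Summary

At long lags, commensurate delays add unstable dynamics only in large amounts. A list of unstable multipliers that no linear periodic equation in $\mathbb R^n$ can produce without delays brings with it at least $\kappa\tau/P$ unstable directions. An attractor with an observable orbit of this kind therefore has no stable exact $C^1$ model beyond a finite lag. This restriction is invisible to the embedding theorems, and it separates NDDEs from the discrete-time models that motivate them.

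## 7.2 Future work

The constant $\kappa$ produced by Section 4 is extremely small, so Theorem 2.3 does not give a practical rule for choosing $\tau$. It would be useful to have a bound in Lyapunov times for periodic orbits, as Theorem 2.4(ii) provides for equilibria.

The linear rate is optimal in Theorem 4.1, but we have not shown that it is optimal in Theorem 2.2. We also do not know whether attractors without obstructing orbits admit stable models at arbitrarily long lags. Finally, our proofs linearize the model, and so they do not cover ReLU networks.
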